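# Sensitivity Verification Is NP-Hard for Trained Decision Tree Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision tree ensemble is sensitive to a feature if changing only that feature can reverse its prediction. Varshney et al. (2026) proved that deciding sensitivity is NP-hard even for trees of depth 1. Their reduction, like the earlier one for depth 3, builds the ensemble by hand. This leaves open whether the models that a training algorithm returns are easier to verify. We show that they are not. First, at every depth, every learning rate in $(0,1)$ and every confidence level, sensitivity to one feature is NP-hard for ensembles trained by the exact greedy algorithm of XGBoost on Boolean data. Second, from depth 2 onwards, it is NP-hard to distinguish a trained model that has a highly confident flip from one that confidently predicts the same class everywhere. This holds with logarithmic-precision leaves and, with high probability, for independently sampled data. Third, these gap and precision guarantees cannot extend to depth 1 unless P = NP. Finally, our training sets have no empty boxes of bounded width, so the hardness results also apply to data-aware verification.

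## 1 Introduction

Boosted decision trees are a standard tool for making decisions from tabular data, including decisions about credit and health. Before deploying such a model, one would like to know whether a protected attribute can change its answer by itself. The *feature sensitivity problem* formalizes this question. Given an ensemble and a feature set $F$, it asks for two inputs that agree outside $F$ and receive opposite predictions with a prescribed confidence.

Ahmad et al. (2025) proved this problem NP-hard for trees of depth 3. Varshney et al. (2026, Theorem 3.2) lowered the depth to 1, with $|F|=1$, by placing the numbers of a subset-sum instance in the leaves. They also introduced a data-aware version, in which the training set restricts the search.

These results leave three routes to an efficient verifier. First, it could exploit training: the guards and leaves of a real model come from a greedy procedure, whose input the verifier may know. Second, it could ignore borderline cases: the subset-sum reduction depends on score differences that are exponentially small compared with the leaves. Third, it could use the data-aware restrictions to discard the hard part of the input space.

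We study all three by constructing a *training set* in place of an ensemble. The difficulty is that a small training loss is not enough. Sensitivity concerns all inputs, so we must control the learned model on exponentially many points that the learner never sees. Our contributions are as follows.

- We prove that sensitivity with $|F|=1$ is NP-hard for trained ensembles at every depth $d\ge1$. The case $d=1$ implies the hardness theorem of Varshney et al.
- For every $d\ge2$, we prove hardness with an arbitrarily large confidence gap. For example, it is NP-hard to tell whether one feature can move the predicted probability from below 1% to above 99%, or the probability is below 1% on every input. Leaves with logarithmically many bits suffice.
- We show that 2 is the least depth at which such a gap, or such low precision, is compatible with hardness.
- We extend the hardness results to data-aware verification with respect to the model's own training set.

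**Related Work.** Hardness results for verifying tree ensembles go back to Kantchelian et al. (2016). More recently, Amadori et al. (2026) use MAX-2-SAT to show that verifying an explanation is coNP-hard with two internal nodes per tree. Bassan et al. (2025) classify explanation problems for additive models and give pseudo-polynomial algorithms for some of them. Naik et al. (2026) study a counting version of sensitivity. The reductions in this literature are free to choose the model. Verifiable learning (Calzavara et al., 2024, 2026) obtains tractability by changing the training algorithm, and Goldwasser et al. (2022) show that a malicious trainer can hide behaviour under cryptographic assumptions. We know of no earlier hardness result for verifying the output of ordinary greedy boosting.

We borrow three ideas. Encoding exact cover by digits is due to Karp (1972). Our convergence argument for stumps follows the usual analysis of Newton boosting (see Sun et al., 2014; Zozoulenko et al., 2026). The use of a main effect to expose an interaction to a greedy tree comes from the staircase property, studied for trees by Tan et al. (2024).

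**Organization of the Paper.** Section 2 describes the models and the training algorithm. Section 3 states the main theorem and its limits. Section 4 proves it for stumps, and Section 5 for deeper trees. Section 6 treats data-aware verification, and Section 7 concludes.

## 2 Preliminaries

Let $\mathcal F$ be a set of $n$ features. An ensemble $\mathcal E$ has a raw score $E(x)$, which is a starting constant plus the sum of the outputs of its trees. It assigns class 1 the probability $\sigma(E(x))$, where $\sigma(s)=1/(1+e^{-s})$.

A training set $\mathcal D$ is a multiset of rows $(x,y)\in\{0,1\}^n\times\{0,1\}$, listed explicitly. We write $\langle\cdot\rangle$ for the average over its rows. Every learned guard separates the two values of one feature, so it suffices to consider Boolean inputs. A *cell of width $j$* is a set of inputs obtained by fixing $j$ features. It is a *cavity* if it contains no training row.

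**Training.** We use the exact greedy algorithm of Chen and Guestrin (2016) for the logistic loss, without subsampling, split penalty or minimum child weight. Its parameters are the maximum depth $d$, the learning rate $\eta$ and the regularizer $\lambda$. The starting score is either 0 or the log-odds of $\langle y\rangle$, and our results hold for both choices. Given the current score $E$ and a cell $C$, put

$$
G_C=\langle \mathbf 1_C\,(y-\sigma(E))\rangle,\qquad
H_C=\langle \mathbf 1_C\,\sigma'(E)\rangle+\frac{\lambda}{|\mathcal D|},\qquad
v_C=\frac{G_C}{H_C}.
$$

Each round grows one tree from the root. A node $C$ of depth less than $d$ may stop, with gain 0. It may also split on a feature into two cells $C_0,C_1$ that both contain rows, with gain

$$
\frac{G_{C_0}^2}{H_{C_0}}+\frac{G_{C_1}^2}{H_{C_1}}-\frac{G_C^2}{H_C}.
$$

The algorithm takes an option of largest gain. Each leaf $C$ receives the value $\eta v_C$, and the tree is added to $E$.

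To allow for ties and finite precision, we define a *$\zeta$-run*. It may take any option whose gain is within $\zeta$ of the largest, and it may change each leaf value and the starting score by at most $\zeta$. An exact run is a $\zeta$-run for every $\zeta$.

## 3 Feature Sensitivity and Hardness

**Definition 3.1** (Ahmad et al., 2025; Varshney et al., 2026). Let $F\subseteq\mathcal F$, $0\le g<1/2$ and $\delta=\ln\frac{1+2g}{1-2g}$. A *counterexample pair* consists of inputs $x^{(1)},x^{(2)}$ that agree outside $F$ and satisfy $E(x^{(1)})\ge\delta$ and $E(x^{(2)})\le-\delta$. The ensemble is *$(g,F)$-sensitive* if such a pair exists.

The two inequalities say that the predicted probabilities are at least $1/2+g$ and at most $1/2-g$. Our main result is the following.

**Theorem 3.2.** *Fix integers $d,w\ge1$ and rationals $\eta\in(0,1)$, $\lambda\ge0$ and $g\in[0,1/2)$. For every language in NP, a polynomial-time algorithm maps each instance to a training set $\mathcal D$ with no cavity of width at most $w$, a feature $f$, a number of rounds $R$ in unary, and a rational $\zeta>0$. Every ensemble $\mathcal E$ produced by a $\zeta$-run of $R$ rounds on $\mathcal D$ satisfies:*

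*(i) $\mathcal E$ is $(g,\{f\})$-sensitive if and only if the instance is positive.*

*For $d\ge2$, the following also hold.*

*(ii) If the instance is negative, then $\sigma(E(x))<1/2-g$ for every input $x$.*

*(iii) The tolerance is $\zeta=R^{-3}$.*

*(iv) With probability $1-e^{-\Omega(R)}$, all these conclusions remain true when $\mathcal D$ is replaced by $R^5$ independent samples from an efficiently samplable distribution whose features are uniform and independent.*

In our constructions, the scores on the training rows stay bounded by a constant. A $\zeta$-run with rational leaves can therefore be computed in polynomial time, and (i) gives NP-hardness of sensitivity on trained ensembles. This holds even if the verifier receives the data and the full training history.

For $d\ge2$, part (ii) gives hardness for every choice of $F$ containing $f$, including $F=\mathcal F$. It also shows that deciding whether a trained ensemble ever predicts class 1 is NP-hard.

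Before proving the theorem, we explain why stumps are treated separately. Define the *margin* as the maximum of $\min\{E(x^{(1)}),-E(x^{(2)})\}$ over pairs that agree outside $F$. An ensemble is $(g,F)$-sensitive exactly when its margin is at least $\delta$. The standard dynamic program for subset sum computes this quantity.

**Proposition 3.3.** *Consider $R$ stumps whose leaves have absolute value at most $V$. If all leaves are multiples of $1/N$, the margin can be computed in time polynomial in the input size, $V$ and $N$. In general, it can be approximated within $\varepsilon$ in time polynomial in the input size, $V$ and $1/\varepsilon$.*

*Proof.* Group the stumps by feature, so that each feature contributes one of at most $R+1$ values. Let $A^+$ and $A^-$ be the largest and smallest total contributions of $F$, including the starting score. Adding one feature at a time, compute the set $\Sigma$ of possible total contributions of the other features. Each intermediate set has at most $2RVN+1$ elements. The margin is $\max_{s\in\Sigma}\min\{s+A^+,-s-A^-\}$. For the second statement, first round the leaves to multiples of $1/\lceil R/\varepsilon\rceil$. ∎

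If $\lambda>0$, trained leaves have absolute value at most $|\mathcal D|/\lambda+\zeta$. So for $d=1$ and $g>0$, the two cases in (i) and (ii) can be distinguished in polynomial time. For $d=1$ and $g=0$, sensitivity can be decided exactly after a run that rounds its leaves to multiples of $R^{-3}$. Thus neither (ii) nor (iii) extends to depth 1 unless P = NP.

## 4 Hardness for Trained Stumps

We prove Theorem 3.2 for $d=1$, assuming without loss of generality that $w\ge2$. By Proposition 3.3, a small Boolean dataset must force the learner to resolve extremely small score differences. We achieve this with a chain of helper features that repeatedly divides a coefficient by $-4$. Each helper also carries a positive offset, which keeps it out of every counterexample pair.

We reduce from exact cover. An instance is a family $\mathcal S$ of three-element subsets of $\{1,\dots,q\}$, and the question is whether some subfamily covers each element exactly once. This is NP-complete even if each element lies in at most three sets (Garey and Johnson, 1979, problem SP2). By adding disjoint triples, we may assume that $q$ is odd and large. Implied constants depend only on the fixed parameters.

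### 4.1 The Target Score

Put $\xi_j=5(-4)^{-j}$. Then $\sum_{j\ge1}\xi_j=-1$, $\ \xi_j+4\xi_{j+1}=0$ and $\xi_{q+1}>0$. The features are $x_f$, one feature $x_S$ for each $S\in\mathcal S$, and helpers $x^+_{j,i},x^-_{j,i}$ for $0\le j\le q+1$ and $1\le i\le4w$. Define

$$
\Phi(x)=-1-\xi_{q+1}x_f-\sum_{S\in\mathcal S}x_S\sum_{j\in S}\xi_j
+\sum_{j,i}\Big((10+\xi_j)x^+_{j,i}+(10-\xi_j)x^-_{j,i}\Big).
$$

Let $X$ be the set of inputs that have at most $4w$ ones and on which $\Phi$ is an integer. Its size $L$ is polynomial in $q$. The target score is

$$
P(x)=\delta(1-2x_f)+u\,\Phi(x),\qquad u=\ln(1+L^{-2}).
$$

**Lemma 4.1.** *If $|E-P|<u4^{-q-2}$ on all inputs, then $\mathcal E$ is $(g,\{f\})$-sensitive if and only if $\mathcal S$ contains an exact cover.*

*Proof.* Suppose first that all helpers are 0. Then $\Phi(x)=\sum_{j\ge1}c_j\xi_j$, where

$$
c_j=1-\sum_{S\ni j}x_S\quad(j\le q),\qquad c_{q+1}=1-x_f,\qquad c_j=1\quad(j\ge q+2).
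$$

Each $c_j$ is an integer with $|c_j|\le2$, so $|\Phi(x)|\le10/3$. Let $j\le q+2$ be the first index with $c_j\ne0$. The later terms have total absolute value at most $2|\xi_j|/3$. Hence $\Phi(x)$ has the sign of $c_j\xi_j$, and $|\Phi(x)|>4^{-q-2}$.

If the selected sets are not an exact cover, then $j\le q$ and the sign does not depend on $x_f$. If they are an exact cover, the sign is positive for $x_f=0$ and negative for $x_f=1$. Finally, every helper has coefficient at least 5, so $\Phi(x)>1$ whenever some helper is 1.

It follows that $E(x)-\delta(1-2x_f)$ is always nonzero and has the sign of $\Phi(x)$. In particular, the inputs of a counterexample pair are distinct. Let $x^0,x^1$ differ only in $f$, with $x^b_f=b$. Then $(x^0,x^1)$ is a counterexample pair exactly when $\Phi(x^0)>0>\Phi(x^1)$, which is possible exactly when an exact cover exists. The pair $(x^1,x^0)$ would require $\Phi(x^1)>0>\Phi(x^0)$, which never holds. ∎

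### 4.2 The Training Set

**Lemma 4.2.** *The set $X$ meets every cell of width at most $w$. Moreover, all coefficients of an affine function $\psi$, including its constant term, have absolute value at most $17\max_X|\psi|$.*

*Proof.* Given a cell, start from the input in it whose unfixed features are all 0. Each coefficient of $\Phi$ is an integer plus at most three terms $\pm\xi_j$. So at most $3w$ such terms are present. Cancel each by setting a new helper of the opposite sign to 1, avoiding the fixed features. There are enough helpers, and the resulting input lies in $X$.

For the second statement, suppose $|\psi|\le1$ on $X$. Since $0\in X$, the constant term has absolute value at most 1. Each of the following sets is the support of a point of $X$:

$$
\{x^+_{0,1}\},\quad \{x^+_{j,i},x^-_{j,i'}\},\quad
\{x^+_{j,1},x^+_{j+1,1},\dots,x^+_{j+1,4}\},\quad
\{x_S\}\cup\{x^+_{j,1}:j\in S\},\quad \{x_f,x^+_{q+1,1}\}.
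$$

The coefficients of $\psi$ on any one of these sets therefore sum to at most 2 in absolute value. Let $\psi_j$ be the coefficient of $x^+_{j,1}$. By the second type of set, the coefficient of $x^-_{j,i}$ is within 2 of $-\psi_j$, and that of $x^+_{j,i}$ is within 4 of $\psi_j$. The third type then gives $|\psi_j+4\psi_{j+1}|\le14$. Since $|\psi_0|\le2$, induction gives $|\psi_j|\le5$ for all $j$. The last two types bound the remaining coefficients by 17. ∎

In particular, $L>n$. Let $L_b$ be the number of points of $X$ with $x_f=b$. In the training set, each such point $x$ makes up a fraction $\pi(x)=1/(2L_b)\ge1/(2L)$ of the rows. Exactly a fraction $\sigma(P(x))$ of its copies have label 1.

This needs only polynomially many rows. Indeed, $e^{P(x)}=e^{\pm\delta}(1+L^{-2})^{\Phi(x)}$, where $e^\delta$ is a fixed rational and $\Phi$ takes bounded integer values on $X$. So there are $O(1)$ distinct label fractions, each rational with a polynomially bounded denominator. We replicate the data so that $\lambda/|\mathcal D|\le u^2$.

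### 4.3 Convergence of Training

**Lemma 4.3.** *Let $\zeta=2^{-5q}$. After any $R\ge6qL^4$ rounds of a $\zeta$-run, $|E-P|<u4^{-q-2}$ on all inputs.*

*Proof.* We first show that training enters a neighbourhood of $P$.

*Claim.* After $O(\log L)$ rounds, $|E-P|=O(u\sqrt L)$ on $X$.

Since $\langle y\rangle=1/2+O(u)$, the starting score is $O(u)$. This settles the claim if $\delta=0$, so assume $\delta>0$. Let $s_b^*$ be the log-odds of the labels among rows with $x_f=b$. Then $s_0^*=\delta+O(u)$ and $s_1^*=-\delta+O(u)$.

As long as every tree splits on $f$, the score takes a single value $s_b$ on $x_f=b$. Put $e_0=s_0^*-s_0$ and $e_1=s_1-s_1^*$. Both start at $\delta+O(u)$. Up to an additive error $\zeta$, a split on $f$ reduces $e_b$ by the fraction

$$
\frac{\eta\,\sigma'(t)}{\sigma'(s_b)+2\lambda/|\mathcal D|}
$$

for some $t$ between $s_b$ and $s_b^*$. While $s_b$ lies between its starting value and $s_b^*$, we have $\sigma'(t)\le(1+o(1))\sigma'(s_b)$. The fraction then lies between a positive constant and $(1+\eta)/2$. The tolerance $\zeta$ is smaller than every inverse polynomial in $L$. By induction, during $O(\log L)$ such rounds both $e_b$ stay positive and decrease geometrically.

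It remains to show that $f$ is chosen whenever $e_0+e_1$ exceeds a large constant times $u\sqrt L$. The gain of an option differs from $\Gamma=\sum_{\text{leaves }C}G_C^2/H_C$ by a term common to all options. Give $x\in X$ the weight $\pi(x)\sigma'(E(x))=\Omega(1/L)$, and put

$$
z(x)=\frac{\sigma(P(x))-\sigma(E(x))}{\sigma'(E(x))}.
$$

For $\lambda=0$, the quantity $\Gamma$ is the weighted squared norm of $z$ minus the weighted squared error of its best approximation by a constant on each leaf. Now $z$ varies by $O(u)$ on each side of $f$. It equals $\Theta(e_0)+O(u)$ on one side and $-\Theta(e_1)+O(u)$ on the other. So the split on $f$ has error $O(u^2)$.

Every other option has a leaf containing both values of $x_f$, by Lemma 4.2, and hence has error $\Omega((e_0+e_1)^2/L)$. Regularization can only lower $\Gamma$, and it lowers the value for $f$ by $O(u^2)$. Thus $f$ is chosen, and the claim follows.

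Next, let $\Delta$ be the average logistic loss of $E$ minus that of $P$:

$$
\Delta=\sum_{x\in X}\pi(x)\int_{P(x)}^{E(x)}\big(\sigma(t)-\sigma(P(x))\big)\,dt .
$$

Since $P$ is bounded on $X$, each integral is $O((E-P)^2)$ and $\Omega(\min\{1,(E-P)^2\})$. After the rounds in the claim, $\Delta=O(u^2L)\le L^{-2}$. Whenever $\Delta\le L^{-2}$, we also have

$$
\max_X|E-P|=O(\sqrt{L\Delta})=o(1).\tag{1}
$$

Consider a round that starts with $\Delta\le L^{-2}$. By (1), every $v_C$ is $o(1)$. Taylor's theorem shows that exact leaf values reduce the loss by at least

$$
\big(\eta-(1+o(1))\eta^2/2\big)\Gamma\ \ge\ \eta\Gamma/3 .
$$

The loss is 1-Lipschitz in the score, so errors in the leaves cost at most $\zeta$. Let $G^*$ be the largest $|G_C|$ over cells of width 1. As $H_C\le1$, the chosen option has $\Gamma\ge(G^*)^2-\zeta$.

The function $P-E$ is affine. Convexity, Lemma 4.2 and (1) give

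$$
\Delta\le\langle(y-\sigma(E))(P-E)\rangle
\le17(n+2)\,G^*\max_X|E-P|=O\big(G^*\sqrt{L^3\Delta}\big).
$$

Hence $(G^*)^2=\Omega(\Delta/L^3)$, and the new excess loss is at most $(1-L^{-4})\Delta+2\zeta$. This preserves $\Delta\le L^{-2}$. After at least $5qL^4$ such rounds, $\Delta=O(L^42^{-5q})$. By (1) and Lemma 4.2, on every input

$$
|E-P|=O(L^{7/2}2^{-5q/2})<u4^{-q-2}.\qquad\blacksquare
$$

Lemmas 4.1–4.3 prove Theorem 3.2 for $d=1$.

## 5 Extension to Deeper Trees

Fix $d\ge2$. Convexity no longer guarantees progress, since a greedy tree can miss an interaction that is invisible at its root. We instead design a target for which the possible shapes of every tree can be predicted.

We use the following result of Berman and Karpinski (1999). There are rationals $0<c_0<c_1<1$ such that, for graphs of maximum degree 3 with $m$ edges, it is NP-hard to distinguish a maximum cut of at least $c_1m$ from one of at most $c_0m$. By taking disjoint copies, we may assume that $m$ is large. All asymptotic bounds below are uniform over rounds and cells.

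In this section, feature values are written as $\pm1$. We write $\mathbb E$ for the uniform average, $\chi_S=\prod_{i\in S}x_i$, $\widehat\psi(S)=\mathbb E[\psi\chi_S]$ and $\|\widehat\psi\|_1=\sum_S|\widehat\psi(S)|$. If a cell $C$ fixes the features in $A$, the uniform average of $\psi$ over $C$ is

$$
\psi_C=\sum_{S\subseteq A}\widehat\psi(S)\chi_S .
$$

We also use Bonami's inequality: $\mathbb E\psi^4\le9^k(\mathbb E\psi^2)^2$ whenever $\psi$ has degree at most $k$ (O'Donnell, 2014, Section 9.1).

### 5.1 The Target Score

Fix rationals

$$
1=b_1>\dots>b_{2d-2}=b>\max\{1/2,\,1-\eta\},\qquad a=\frac{c_1-c_0}{12},\qquad \Lambda\ge\frac{\delta+1}{3a}.
$$

There is a feature $x_i$ for each vertex, and a feature $x_f$. We create $2m$ gadgets. Gadget $t$ has a new *root* feature $z_t$, a weight $a_t$, and a list of literals $\ell_{t,k}$.

- Each edge $\{i,j\}$ has an *edge gadget*. It has $a_t=a$ and $2d-2$ literals, with $\ell_{t,d-1}=x_i$ and $\ell_{t,2d-2}=-x_j$.
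- There are $m$ *flip gadgets*. Each has $a_t=2a$ and $d-1$ literals, with $\ell_{t,d-1}=x_f$.

All other literals are new features, private to their gadget. Put $B=\sum_{k\le2d-2}b_k+\sum_{k\le d-1}b_k$, and define

$$
Q_t=\frac{\Lambda}{m}\,z_t\Big(a_t+\sum_kb_k\ell_{t,k}\Big),\qquad Q=\sum_tQ_t,\qquad
\beta=\Lambda\big(B-2b+b(c_0+c_1)\big)>0 .
$$

The target score is $P=Q-\beta$. Both $\beta$ and $\|\widehat Q\|_1=\Lambda(B+3a)$ are constants.

**Lemma 5.1.** *If the maximum cut is at most $c_0m$, then $P<-\delta-1$ everywhere. If it is at least $c_1m$, then two inputs differing only in $f$ have $P>\delta+1$ and $P<-\delta-1$, respectively.*

*Proof.* The linear terms contribute at most $3a\Lambda$ in absolute value. Ignore them, and fix vertex values that cut $cm$ edges. In units of $\Lambda/m$, the maximum of an edge gadget is $\sum_{k\le2d-2}b_k$ if its edge is cut, and $2b$ less otherwise. Each flip gadget attains its maximum $\sum_{k\le d-1}b_k$ when all its features are 1. So the maximum of $P$ without its linear terms is $\Lambda b(2c-c_0-c_1)$.

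Now $b(c_1-c_0)>6a$. If $c\le c_0$, this gives $P<-3a\Lambda$. If $c\ge c_1$, the maximizing input just described has $P>3a\Lambda$. Changing $x_f$ to $-1$ at that input lowers $P$ by $2\Lambda b_{d-1}\ge2\Lambda b$. The new value is at most $\Lambda(3a-b(c_0+c_1))<-3a\Lambda$. ∎

### 5.2 The Training Set

Put $p=\sigma(-\beta)<1/2$, $h=\sigma'(-\beta)$ and $k_0=\max\{4d,w\}$. We call $\mathcal D$ *faithful* if $|\mathcal D|\ge m^3$ and

$$
|\langle\chi_S\rangle|\le m^{-2}\quad(1\le|S|\le k_0),\qquad
\big|\langle y\chi_S\rangle-\mathbb E[(p+hQ)\chi_S]\big|\le m^{-3/2}\quad(|S|\le d).
$$

The indicator of a cell has Fourier $\ell_1$-norm 1. So a faithful set has no cavity of width at most $w$. Also, if $C$ has width $j\le d$ and $j+\deg\psi\le4d$, then

$$
\big|\langle\mathbf 1_C\psi\rangle-2^{-j}\psi_C\big|\le m^{-2}\|\widehat\psi\|_1,\qquad
\big|\langle\mathbf 1_Cy\rangle-2^{-j}(p+hQ_C)\big|\le m^{-3/2}.\tag{2}
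$$

**Lemma 5.2.** *A faithful set can be constructed in polynomial time. Moreover, there is an efficiently samplable distribution with uniform features such that $m^5$ or more independent samples are faithful with probability $1-e^{-\Omega(m)}$.*

*Proof.* Clip $p+hQ(x)$ to $[0,1]$. Let $\tilde p(x)\in[0,1]$ be a multiple of $m^{-3}$ within $m^{-3}$ of the result. Clipping occurs only when $|hQ|>p$, and it changes the value by at most $|hQ|$. Therefore

$$
|\tilde p-p-hQ|\le (hQ)^4/p^3+m^{-3}.
$$

Since $\mathbb EQ^2=O(1/m)$, Bonami's inequality shows that the right side has mean $O(m^{-2})$. This holds under every $k_0$-wise uniform distribution, because $k_0\ge8$.

A $k_0$-wise uniform multiset of size $n^{O(k_0)}$ can be constructed in polynomial time (Alon et al., 1986). Take $m^3$ copies of each of its points $x$, and label a fraction $\tilde p(x)$ of them 1. The result is faithful.

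For the second statement, draw $x$ uniformly and give it label 1 with probability $\tilde p(x)$. By Hoeffding's inequality, each of the polynomially many averages is within $m^{-2}$ of its mean, except with probability $2e^{-m/2}$. ∎

From now on, $\mathcal D$ is any faithful set and $\zeta\le m^{-3}$.

### 5.3 The Choices of the Greedy Algorithm

Divide each list into consecutive *batches* of $d-1$ literals. An edge gadget has two batches, and a flip gadget has one. A *block* consists of the root of a gadget and the features of one of its batches. Every feature other than $f$ lies in at most three blocks. Blocks of edge gadgets are disjoint from blocks of flip gadgets.

A *state* gives each flip gadget a number $\mu_t\in(0,1]$. It gives each edge gadget an integer $k_t\ge0$, and we then put $\mu_t=(1-\eta)^{k_t}$. The state defines an *ideal residual* $Z$, obtained by scaling the terms of $Q$ as follows.

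- All terms of a flip gadget are multiplied by $\mu_t$.
- In an edge gadget, the linear term is multiplied by $\mu_t$, the first batch by $(1-\eta)^{\lceil k_t/2\rceil}$, and the second batch by $(1-\eta)^{\lfloor k_t/2\rfloor}$.

The *current* batch of an edge gadget is the first if $k_t$ is even, and the second otherwise. The only batch of a flip gadget is always current. To *update* gadget $t$ is to multiply $\mu_t$ by $1-\eta$. This multiplies $\widehat Z(S)$ by $1-\eta$ for all subsets $S$ of its current block, and changes no other coefficient.

**Lemma 5.3.** *Consider a state with $\max_t\mu_t=\Omega(1)$. Suppose there are $\alpha,\theta=\Theta(1)$ and a real $\nu$ such that every cell $C$ of width $j\le d$ satisfies*

$$
H_C=2^{-j}(\alpha+o(1)),\qquad v_C=\nu+\theta Z_C+o(1/m).
$$

*Then the leaves of the next tree are the $2^d$ cells that fix the current block of some gadget $t$. This gadget satisfies $a_t\mu_t\ge\max_{t'}a_{t'}\mu_{t'}-o(1)$.*

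*Proof.* Split a cell $C$ of width $j<d$ on feature $i$, and put $D_i=|Z_{C_1}-Z_{C_0}|/2=O(1/m)$. Since $H_{C_0}+H_{C_1}=H_C+O(m^{-3})$, the gain is

$$
\frac{H_{C_0}H_{C_1}}{H_{C_0}+H_{C_1}}(v_{C_0}-v_{C_1})^2+O(m^{-3})
=2^{-j}\alpha\theta^2D_i^2+o(m^{-2}).
$$

So if $\max_iD_i=\Omega(1/m)$, the node splits on a feature that maximizes $D_i$ up to $o(1/m)$. We now measure $D_i$ in units of $\Lambda/m$.

At the top of the tree, $D_{z_t}=a_t\mu_t$, and all other values are 0. Hence the first split is on a root $z_t$ as in the statement. In particular, $\mu_t=\Omega(1)$.

Suppose that a node has fixed exactly $z_t$ and a proper initial part of its current batch. These features occur in no other gadget, because the shared literal comes last in the batch. For another root $z_{t'}$, we therefore have $D_{z_{t'}}=a_{t'}\mu_{t'}\le\mu_t/6+o(1)$. For a feature in the list of $t$, the value $D_i$ is its scaled coefficient $b_k$. All remaining values are 0.

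List the scaled coefficients of $t$ with the current batch first. They decrease with gaps $\Omega(1)$, since $b_{2d-2}>(1-\eta)b_1$. Those in the current batch exceed $\mu_t/2$. Thus the node splits on the next feature of the current batch, and induction completes the proof. ∎

### 5.4 Convergence of Training

**Lemma 5.4.** *There is a constant $K$ such that, after $R=2Km$ rounds, $|E-P|<1$ on all inputs.*

*Proof.* Choose an integer $K\ge3$ with $\|\widehat Q\|_1\sqrt{3(1-\eta)^{K-3}}\le1/2$. We analyse two phases and then bound the final error.

**Phase 1: learning the constant term.** If training starts from the log-odds of $\langle y\rangle$, then $E=-\beta+O(m^{-3/2})$ and this phase is empty. Otherwise, write $E=s+V$ with $s=\mathbb EE$. Initially $s=0$ and $V=0$. The phase lasts while $s+\beta\ge m^{-1.4}$.

*Claim.* During this phase, $s+\beta$ stays positive and decreases geometrically. Each round uses the block of a new flip gadget. After $r$ rounds, there are $\theta_t\in[4h,\,h/\sigma'(s)]$ such that

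$$
V=\sum_{t\text{ used}}\eta\theta_tQ_t+V^{\rm err},\qquad \|\widehat{V^{\rm err}}\|_1=O(rm^{-3/2}).
$$

Assume the claim holds so far. Then $r=O(\log m)$ and $\|\widehat V\|_1\le m^{-3/4}$. Taylor expansion at $s$ and (2) give, for cells of width $j\le d$,

$$
\begin{aligned}
2^jG_C&=p-\sigma(s)+hQ_C-\sigma'(s)V_C+O(m^{-3/2}),\\
2^jH_C&=\sigma'(s)+\sigma''(s)V_C+O(m^{-3/2}).
\end{aligned}
$$

Dividing, we obtain

$$
v_C=\nu+\theta Q_C-\kappa V_C+O(m^{-3/2}),\tag{3}
$$

where

$$
\nu=\frac{p-\sigma(s)}{\sigma'(s)},\qquad\theta=\frac h{\sigma'(s)},\qquad\kappa=1+\nu(1-2\sigma(s)).
$$

Since $\sigma'$ increases on $[-\beta,0]$, both $\theta$ and $-\nu/(s+\beta)$ lie in $[4h,1]$. Using $\sigma'=\sigma(1-\sigma)$, we also get $1\ge\kappa\ge p/\sigma(s)\ge2p$.

Lemma 5.3 now applies to the state with $\mu_t=1-\eta\kappa\theta_t/\theta\in[1-\eta,\,1-8ph\eta]$ for used gadgets and $\mu_t=1$ for the others. Unused flip gadgets maximize $a_t\mu_t$ by a constant margin, so one of them, say $t$, is chosen.

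By (3), the new tree adds $\eta\theta Q_t$ to the main part of $V$. It multiplies the coefficients of $V^{\rm err}$ inside the block by $1-\eta\kappa\in(0,1)$, and adds $O(m^{-3/2})$ to each of them. Finally, it changes $s$ by $\eta\nu+O(m^{-3/2})$. This multiplies $s+\beta$ by a factor between $1-\eta-o(1)$ and $1-4h\eta+o(1)$. As $s$ decreases, $h/\sigma'(s)$ increases. The claim follows.

**Phase 2: learning the interactions.** Start from the state with $\mu_t=1-\eta\theta_t$ for gadgets used in Phase 1 and $\mu_t=1$ for the others. In each later round, we update the gadget that the algorithm chooses.

The quadratic term of the sigmoid can now be as large as the signal, so we keep it. Put

$$
W=E+\beta,\qquad \tau=\frac{\sigma''(-\beta)}{2h},\qquad U=Q-W-\tau W^2 .
$$

Call $S$ *ordinary* if it is neither $\emptyset$ nor $\{f\}$. For ordinary $S$, let $e(S)=\widehat Q(S)-\widehat W(S)-\widehat Z(S)$. At the start of this phase, $e(S)=O(m^{-1.47})$, and both $\widehat U(\emptyset)$ and $\widehat U(\{f\})$ are $O(m^{-1.4})$.

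*Claim.* Throughout this phase:

(a) $\widehat W$ is supported on subsets of blocks, and $|\widehat W(S)|\le m^{-0.99}$ for all $S$;

(b) $|\widehat U(S)-\widehat Z(S)|\le m^{-4/3}$ for all $|S|\le d$.

Both statements hold initially, when $\|\widehat W\|_1=O((\log m)/m)$. Assume that they have held up to the present round.

By (a), $\mathbb EW^2=O(m^{-0.98})$ and $\|\widehat W\|_1=O(m^{0.01})$. Bonami's inequality and (2) give $\langle W^4\rangle=O(m^{-1.96})$. Hence $\langle|W|^3\rangle=O(m^{-1.47})$ and $\langle|W|\rangle=O(m^{-0.49})$. Expanding at $-\beta$, we find

$$
2^jG_C=hU_C+O(m^{-1.47}),\qquad 2^jH_C=h+O(m^{-0.49}).
$$

Each Fourier coefficient of $W^2$ is at most $\mathbb EW^2$ in absolute value, so $U_C=O(m^{-0.98})$. It follows that $v_C=U_C+O(m^{-1.47})$.

Some gadget has been chosen at most $K$ times, so $\max_t\mu_t\ge(1-\eta)^K$. By (b), Lemma 5.3 applies. The new tree $T$ is therefore complete on a current block $A$, and

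$$
\widehat T(S)=\eta\widehat U(S)+O(m^{-1.47})\qquad(S\subseteq A).\tag{4}
$$

These coefficients are $O(1/m)$, and all others vanish. After the round, $\widehat W$ is thus still supported on subsets of blocks, and is bounded by $2m^{-0.99}$. The function $U$ changes by $-T-\tau(2W+T)T$, and every coefficient of $(2W+T)T$ is $O(m^{-1.99})$. We consider three kinds of sets.

1. *Ordinary sets.* Choose $i\in S$ with $i\ne f$. In each term of
$$\widehat{W^2}(S)=\sum_{S'}\widehat W(S')\widehat W(S'\triangle S),$$
one of the two sets contains $i$. Only $O(1)$ subsets of blocks contain $i$, so $\widehat{W^2}(S)=O(m^{-1.98})$ both before and after the round. If $S\subseteq A$, then (4) replaces $e(S)$ by $(1-\eta)e(S)+O(m^{-1.47})$. Otherwise, $e(S)$ is unchanged. Summing a geometric series gives
$$e(S)=O(m^{-1.47}).\tag{5}$$
This proves (a) and (b) for $S$.

2. *The empty set.* Each round replaces $\widehat U(\emptyset)$ by $(1-\eta)\widehat U(\emptyset)+O(m^{-1.47})$. So this coefficient stays $O(m^{-1.4})$. By (4), also $\widehat T(\emptyset)=O(m^{-1.4})$.

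3. *The set $\{f\}$.* A round that uses a flip gadget replaces $\widehat U(\{f\})$ by $(1-\eta)\widehat U(\{f\})+O(m^{-1.47})$. In a round that uses an edge gadget, $T$ does not depend on $f$, and $\widehat W(S\cup\{f\})=0$ for every nonempty $S\subseteq A$. The change in $\widehat U(\{f\})$ is then exactly
$$-2\tau\,\widehat T(\emptyset)\widehat W(\{f\})=O(m^{-2.39}).$$
There are $O(m)$ rounds, so $\widehat U(\{f\})=O(m^{-1.39})$.

Since $\widehat Z(\emptyset)=\widehat Z(\{f\})=0$, this proves (b). Ordinary coefficients of $W$ are $O(1/m)$, and the other two are at most $2m^{-0.99}$ in absolute value. Thus $\mathbb EW^2=O(1/m)$. For $S=\emptyset$ and $S=\{f\}$, it follows that

$$
|\widehat W(S)|\le|\widehat U(S)|+|\tau|\,\mathbb EW^2=O(1/m).
$$

This restores (a) and proves the claim.

**The final error.** In $2Km$ rounds, some gadget $t$ is chosen at least $K$ times, and at most once in Phase 1. Just before its last use, $\mu_t\le(1-\eta)^{K-2}$. By Lemma 5.3, every gadget then has $\mu_{t'}\le3(1-\eta)^{K-2}$, and these numbers do not increase afterwards.

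Every scaling factor of gadget $t'$ in $Z$ is at most $\sqrt{\mu_{t'}/(1-\eta)}$. Our choice of $K$ therefore gives $\|\widehat Z\|_1\le1/2$. Finally, $P-E=Q-W$, and only $O(m)$ of the errors in (5) are nonzero. On every input,

$$
|P-E|\le\|\widehat Z\|_1+\sum_{S\text{ ordinary}}|e(S)|+|\widehat W(\emptyset)|+|\widehat W(\{f\})|
\le\tfrac12+O(m^{-0.47})<1.\qquad\blacksquare
$$

Take $R=2Km$ and $\zeta=R^{-3}$. Lemmas 5.1 and 5.4 give parts (i)–(iii) of Theorem 3.2 for every faithful set. Lemma 5.2 supplies such a set and gives part (iv). This completes the proof of the theorem.

## 6 Data-Aware Sensitivity Verification

Varshney et al. (2026) use the training set in two ways. They add clauses that exclude data-free boxes on at most $w$ features, with sides given by the guards of the ensemble. They also maximize a utility, defined as the product of the empirical marginal frequencies of the two inputs. Neither mechanism removes the hardness.

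**Corollary 6.1.** *Fix the parameters of Theorem 3.2. Given a trained ensemble and its training set, it is NP-hard to decide whether there is a counterexample pair with $|F|=1$ that has positive utility and avoids every data-free box on at most $w$ features. In particular, finding such a pair with utility within any positive factor of the optimum is NP-hard.*

*Proof.* Use the training sets of Theorem 3.2. Every nonempty box of the stated form contains a cell of width at most $w$, and hence a training row. So no input is excluded. Both values of every feature occur in the data, so every pair has positive utility. The question is therefore the same as in Theorem 3.2(i). ∎

## 7 Conclusion

Sensitivity verification remains NP-hard at every depth when the ensemble is required to come from greedy boosting. For stumps, hardness needs very fine distinctions between scores. From depth 2 onwards, it survives rounding, sampling noise and any fixed confidence gap.

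These are asymptotic worst-case results with large constants, and they do not predict solver performance on particular benchmarks. For $d\ge2$, our reduction chooses the number of rounds, whereas for stumps every sufficiently large number works. It would be interesting to prove the same for deeper trees, and to handle feature subsampling and random forests.
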